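# Certified bounds on high-dimensional posterior integrals in polynomial time, for linear predictors of small variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Envelopes of tangent Gaussian functions give guaranteed bounds on the moments of an unnormalized density, but their cost grows exponentially with the dimension. We obtain guaranteed bounds at polynomial cost for a class of strongly log-concave posteriors of generalized linear models, which includes Bayesian logistic regression.

Let $n$ bound the dimension, the sample size, the magnitude of the data, the curvature and its inverse. We give a deterministic algorithm that encloses the normalizing constant within a factor $1+1/n$. Any bounds that it returns are valid. For fixed $\alpha\in(0,1]$, it returns them in $n^{O(1/\alpha)}$ real operations whenever each linear predictor has posterior variance at most $c/\log^{1+\alpha}n$. The design may be dense and arbitrarily correlated, and moments of fixed order are covered as well. For logistic regression with $d$ Gaussian covariates, a bounded true parameter and $n$ polynomial in $d$, a sample size of order $d\log^{1+\alpha}d$ suffices with high probability.

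The proof has two main ingredients. The first is a remainder estimate, uniform in the order, for the Laplace expansion at a prescribed mean. The second is a sequential method that approximates each diagram of this expansion at a cost whose exponent in $n$ does not depend on the diagram.

## 1. Introduction and Problem Statement

### 1.1 Introduction

Model comparison and the assessment of Monte Carlo estimators both call for inequalities on intractable integrals. Martin, Chouzenoux and Elvira [1] obtain such inequalities by squeezing the density between envelopes of tangent Gaussian functions, in the line of [2]. They prove convergence in dimension one, and treat Bayesian logistic regression in dimensions one and two. The envelopes rely on a fine mesh of tangency points. This leaves open whether tight guaranteed bounds for that model can be computed in high dimension.

Randomized algorithms estimate log-concave integrals in polynomial time [3, 4], but their output is wrong with some probability. Variational methods [5] give valid one-sided bounds with an uncontrolled gap. For convex bodies given by an oracle, deterministic approximation needs exponentially many queries [6], which suggests that the structure of the model must be used.

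The closest deterministic results are of two kinds.

- **Laplace expansions.** Katsevich and Katsevich [7] justify the expansion of any fixed order $L$, for general smooth potentials. With dimension $d$ and sample size $J$, its error is of order $d^{L+1}/J^L$, up to logarithms. When $J=d\operatorname{polylog}d$, no fixed order makes this small. One needs $L$ of order $\log d/\log\log d$, and direct evaluation of the coefficients then costs $d^{\Theta(L)}$.
- **Interpolation.** Zero-free regions give algorithms for Gaussian integrals under weak dependence [8], and quasi-polynomial algorithms for mean-field spin glasses [9]. Polynomial time is known for graphs of bounded degree [10] and, by another method, for certain dense models whose couplings are all $O(1/d)$ [11]. A general regression design has neither property.

### 1.2 Problem Statement

We consider

$$
\mathcal I=\int_{\mathbb R^d} f(x)\,e^{-\phi(x)}dx,\qquad \phi(x)=\tfrac12x^\top Px+b^\top x+\sum_{j=1}^J\ell_j(w_j^\top x),\tag{1}
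$$

where $f$ is a monomial, $P\succeq0$ and $w_j\ne0$. Let $Z=\int e^{-\phi}$ and $H(x)=\nabla^2\phi(x)$. The posterior $\pi=e^{-\phi}/Z$ has mean $\bar x$ and covariance $\Sigma$.

**Assumption 1.** There is $A\ge1$ such that each $\ell_j''$ is positive on $\mathbb R$, extends holomorphically to $|\operatorname{Im}y|<1$, and satisfies $|\ell_j''(y+\zeta)|\le A\,\ell_j''(y)$ for $y\in\mathbb R$ and $|\zeta|<1$.

The logistic loss $\log(1+e^y)$ qualifies with $A=4$. The hyperbolic loss of [1] qualifies after rescaling $w_j$. Cauchy's estimate gives $|\ell_j'''|\le A\ell_j''$, hence

$$
\ell_j''(y+u)\le e^{A|u|}\ell_j''(y)\qquad(y,u\in\mathbb R).\tag{2}
$$

**Assumption 2.** An integer $n\ge\max\{16,A,d,J,|w_1|,\dots,|w_J|,|\nabla\phi(0)|\}$ is given, and $n^{-1}I\preceq H(x)\preceq nI$ for all $x$.

This is a quantitative form of the curvature assumption in [1]. Since $n$ can be enlarged, $1/n$ also serves as the target accuracy.

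Cost is counted in real operations: arithmetic, comparisons, square roots, $\exp$, $\log$, and evaluations of derivatives of the $\ell_j$ of order $O(\log n)$. Unless stated otherwise, $c,C>0$ are computable constants that depend only on $A$ and may change between lines.

We use three standard facts.

- A density proportional to $e^{-V}$, with $\nabla^2V$ bounded and $\nabla^2V\succeq B\succ0$, satisfies the Cramér–Rao and Brascamp–Lieb inequalities
$$(\mathbb E\nabla^2V)^{-1}\preceq\operatorname{Cov}\preceq B^{-1}.\tag{3}$$
The upper bound persists after restriction to a convex set [12].
- If $B=\nu I$, this density satisfies Gaussian concentration. Moreover, relative entropy with respect to it is at most $1/(2\nu)$ times relative Fisher information [12].
- A centered log-concave real variable $u$ of variance $v$ satisfies $\mathbb P(|u|>s\sqrt v)\le e^{1-s}$ [13].

### 1.3 Paper Contributions and Outline

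Our main result is Theorem 2. Under Assumptions 1 and 2, and for any $R\in[2,n]$, it encloses $Z$ within a factor $1+1/n$ in

$$
n^{C(1+\log\log n/\log R)}\ \text{ operations, provided that }\ \max_j w_j^\top\Sigma w_j\le\frac{c}{R\log n}.
$$

The choice $R=2\log^\alpha n$ gives polynomial time, and $R=2$ gives $n^{O(\log\log n)}$. The variance condition is needed only to ensure that bounds are returned. It plays no part in their validity, so it need not be checked. To our knowledge, no polynomial-time deterministic method was known in this range.

Section 2 corrects a single tangent Gaussian by a series of graph sums and bounds the remainder. Section 3 contains the main algorithmic step: a bridgeless graph sum with $|E|$ edges can be approximated in $2^{O(|E|)}$ times a polynomial number of operations. Section 4 finds the right tangency point and proves the main theorem. Section 5 gives applications.

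## 2. Integral bounds from one tangent Gaussian

### 2.1 Free energy at a prescribed mean

For $x\in\mathbb R^d$, a matrix $S\succeq0$ and a centered probability density $\mu$, set

$$
\mathcal F_S(x,\mu)=\int\Big(\phi(x+z)+\tfrac12z^\top Sz+\log\mu(z)\Big)\mu(z)\,dz .
$$

By the Gibbs variational principle,

$$
\Gamma_S(x):=\min_\mu\mathcal F_S(x,\mu)=\max_{\theta\in\mathbb R^d}\ -\log\int e^{\theta^\top z-\phi(x+z)-z^\top Sz/2}\,dz.\tag{4}
$$

The minimizer is the unique centered member of the exponential family on the right. The matrix $S$ will serve to reduce variances at points far from $\bar x$.

**Lemma 1.** *For all $S\succeq0$ and $x\in\mathbb R^d$:*

1. *$n^{-1}I\preceq\nabla^2\Gamma_S(x)\preceq nI$ and $|\nabla\Gamma_S(x)-\nabla\phi(x)|\le n^2$.*
2. *$\Gamma_S(x)\ge\Gamma_0(\bar x)=-\log Z$ and $\Gamma_S(\bar x)\le-\log Z+\frac12\operatorname{tr}(S\Sigma)$.*
3. *$|\bar x|\le2n^3$.*

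*Proof.* The function $\Gamma_S(x)+x^\top Sx/2$ is the Legendre transform of the log-Laplace transform of $e^{-\phi(y)-y^\top Sy/2}$. Its Hessian is therefore the inverse covariance of an exponential tilt. By (3), it lies between $n^{-1}I+S$ and $nI+S$.

With $\mu$ optimal, $\nabla\Gamma_S(x)=\mathbb E_\mu\nabla\phi(x+z)$, and $\mathbb E_\mu|z|\le\sqrt{dn}\le n$. This proves item 1.

For item 2, $\mathcal F_0(x,\mu)+\log Z$ is the relative entropy of the law of $x+z$ with respect to $\pi$. It is nonnegative, and it vanishes when $x=\bar x$ and $\mu$ is the centered posterior. Finally, $|\bar x|\le n|\nabla\Gamma_0(0)|\le n(n+n^2)$. ∎

### 2.2 Corrections to the tangent Gaussian

Fix $x$ and $S$, and put

$$
M=H(x)+S,\quad a_j=M^{-1/2}w_j,\quad h_j=\ell_j''(w_j^\top x),\quad \eta_j(x,S)=|a_j|^2 .
$$

Let $\eta=\eta(x,S)=\max_j\eta_j(x,S)$. We assume $\eta\le1$ throughout this section. Since $P\succeq0$,

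$$
\sum_jh_ja_ja_j^\top\preceq I.\tag{5}
$$

Let $h_jr_j(y)$ be the function $\ell_j(w_j^\top x+y)$ minus its Taylor polynomial of degree two at $y=0$. By Assumption 1, $r_j(y)=\sum_{k\ge3}r_{j,k}y^k$ on the unit disc, with $|r_{j,k}|\le A$.

**Definition 1.** Let $u_1,\dots,u_J\in\mathbb R^d$ be unit vectors, and let $p_j\ge0$ satisfy $\sum_jp_ju_ju_j^\top\preceq I$. Let $\mathcal G=(V,E)$ be a multigraph, loops allowed, with a weight vector $c^v\in[-1,1]^J$ at each vertex. Its *graph sum* is

$$
\operatorname{val}(\mathcal G)=\sum_{j:V\to\{1,\dots,J\}}\ \prod_{v\in V}p_{j_v}c^v_{j_v}\prod_{\{v,v'\}\in E}u_{j_v}^\top u_{j_{v'}}.\tag{6}
$$

A *bridge* is an edge whose removal disconnects the graph.

Here we take $u_j=a_j/|a_j|$ and $p_j=h_j|a_j|^2$, with $c^v_j=r_{j,k}|a_j|^{k-2}/A$ at a vertex of degree $k$. For $l\ge1$, define

$$
G_l=-\sum_{\kappa\ge1}\frac{(-A)^\kappa}{\kappa!}\sum_{\substack{k_1,\dots,k_\kappa\ge3\\ \sum(k_i-2)=2l}}\ \sum_{\mathcal G}\operatorname{val}(\mathcal G).\tag{7}
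$$

In the last sum, vertex $i$ carries $k_i$ labelled half-edges, and $\mathcal G$ runs over the pairings that give a *connected graph without bridges*. There are at most $6l$ half-edges. Our approximation of order $L\ge1$ is

$$
\Gamma^L_S(x)=\phi(x)+\tfrac12\log\det\frac{M}{2\pi}+\sum_{l=1}^{L-1}G_l.\tag{8}
$$

To analyze it, we cut off the nonlinear terms. Fix a smooth $\chi:\mathbb C\to[0,1]$, equal to $1$ for $|y|\le1$ and to $0$ for $|y|\ge2$. For $\rho\le1/4$, set

$$
\tilde r_j(y)=\chi(y/\rho)r_j(y),\qquad f_j=\frac{\partial\tilde r_j}{\partial\operatorname{Re}y}.
$$

The second derivatives of $\tilde r_j$ are $O(A\rho)$. We can thus fix $\rho=\rho(A)$ so that every $f_j$ is $\frac14$-Lipschitz on $\mathbb C$. Both $\tilde r_j$ and $f_j$ are holomorphic for $|y|<\rho$.

Replacing $r_j$ by $\tilde r_j$ in $\phi(x+z)$ gives a potential $\tilde\phi$ with

$$
\tfrac34H(x)\preceq\nabla^2\tilde\phi\preceq\tfrac54H(x).\tag{9}
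$$

Note that $\tilde\phi$ does not depend on $S$. Let $\tilde\Gamma_S(x)$ be the value of (4) for $\tilde\phi$. For real $t$ and a standard Gaussian vector $\xi$, let

$$
U_t(\xi)=t^{-2}\sum_jh_j\tilde r_j(t\,a_j^\top\xi),\qquad G(t)=\max_\theta\ -\log\mathbb E\,e^{\theta^\top\xi-U_t(\xi)},
$$

with $U_0=0$. Then $\tilde\Gamma_S(x)=\phi(x)+\frac12\log\det(M/2\pi)+G(1)$.

The next lemma is the classical description of the effective action by one-particle irreducible diagrams [14].

**Lemma 2.** *The function $G$ is smooth, and its Taylor series at $0$ is $\sum_{l\ge1}G_lt^{2l}$.*

*Proof.* The function $U_t$ is smooth in $t$, its derivatives have polynomial growth in $\xi$, and $|U_t|\le|\xi|^2/8$. So $W(\theta,t)=\log\mathbb Ee^{\theta^\top\xi-U_t}$ is smooth. By the implicit function theorem, so is its minimizer $\theta(t)=O(t)$.

By Wick's formula, the Taylor series of $W$ is the sum of all connected diagrams. Their vertices are either of degree one, with tensor $\theta$, or of degree $k\ge3$, with tensor $-t^{k-2}\sum_jh_jr_{j,k}a_j^{\otimes k}$. The connected diagrams with one free half-edge sum to $\nabla_\theta W$, which vanishes at $\theta(t)$.

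Deleting the bridges of a connected diagram leaves one more component than there were bridges. Hence $W$ equals the sum over diagrams with a marked component, minus the sum over diagrams with a marked bridge. The second sum is $\frac12|\nabla_\theta W|^2=0$. In the first, every bridge that leaves the marked component carries the factor $\nabla_\theta W=0$. Only bridgeless diagrams remain, and these have no vertex of degree one. ∎

### 2.3 Control of the remainder

The series in Lemma 2 generally diverges. We bound its remainder by extending $t^3G'(t)$ to an almost holomorphic function, in the spirit of Dyn'kin [15]. The extension comes from a centered Langevin equation with complex noise amplitude. Langevin representations of diagram expansions go back to [16], and are used for free energies in [17].

**Lemma 3.** *For every $L\ge1$, $\ |\tilde\Gamma_S(x)-\Gamma_S^L(x)|\le d^{3/2}(C\eta L)^L$.*

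*Proof.* **Step 1: a complex fixed point.** Let $F(y)=\sum_jh_jf_j(a_j^\top y)a_j$ for $y\in\mathbb C^d$. This map is bounded and vanishes at $0$. By (5), it is $\frac14$-Lipschitz.

Take a two-sided Brownian motion $B$ in $\mathbb R^d$, and let $\Xi=\sqrt2\int_{-\infty}^0e^u\,dB_u$. For a function $Y$ of the increments before time $0$, write $Y_s$ for its shift by time $s$. Define

$$
\mathcal KY=\int_0^\infty e^{-u}(Y_{-u}-\mathbb EY)\,du .
$$

This operator is complex-linear, with norm at most $2$ on $L^2$ and on $L^4$. For each $t\in\mathbb C$, the contraction principle gives a unique solution in $L^4$ of

$$
Y(t)=t\,\Xi-\mathcal KF(Y(t)).\tag{10}
$$

It satisfies $\mathbb EY(t)=0$, $Y(0)=0$ and $\|Y(t)-Y(t')\|_4\le3\sqrt d\,|t-t'|$.

**Step 2: concentration.** Fix $t\neq0$, and let $\theta=\mathbb EF(Y)$. Then

$$
Y_s=t\,\Xi_s+\theta-\int_0^\infty e^{-u}F(Y_{s-u})\,du.\tag{11}
$$

With $\theta$ held fixed, (11) determines the path of $Y$ from that of $\Xi$, and this map is $2|t|$-Lipschitz for the uniform distance. A Cameron–Martin shift of norm one moves each $\Xi_s$ by at most one. So the real and imaginary parts of $a_j^\top Y$ are centered and $2|t|\sqrt\eta$-Lipschitz. Gaussian concentration gives

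$$
\mathbb P\big(|a_j^\top Y(t)|\ge\rho\big)\le4\exp\Big(-\frac{\rho^2}{16\eta|t|^2}\Big).\tag{12}
$$

**Step 3: the real axis.** For real $t\ne0$, the process $X=Y/t$ is real, stationary and adapted. By (11), it solves

$$
dX_s=\big(\theta/t-X_s-\nabla U_t(X_s)\big)ds+\sqrt2\,dB_s .
$$

Its law is thus an exponential tilt of $e^{-|\xi|^2/2-U_t}$. Being centered, it is the tilt that attains $G(t)$. Hence $G'(t)=\mathbb E\,\partial_tU_t(X)$.

Put $\psi_j(y)=yf_j(y)-2\tilde r_j(y)$, and define

$$
Q(t)=\sum_jh_j\,\mathbb E\,\psi_j(a_j^\top Y(t)),\qquad t\in\mathbb C .
$$

Then $Q(t)=t^3G'(t)$ on the real axis. The function $\psi_j$ is smooth, compactly supported and holomorphic for $|y|<\rho$, with $\psi_j(0)=0$ and $|\nabla\psi_j(y)|\le C|y|$. So $Q$ is Lipschitz, and $|Q(t)|\le Cd|t|^2$.

**Step 4: the defect of holomorphy.** A Lipschitz map from $\mathbb R^2$ to $L^4$ is differentiable almost everywhere. At such a point, let $\partial Y$ and $\bar\partial Y$ be the Wirtinger derivatives in $t$. For $g=f_j$ or $g=\psi_j$, the chain rule reads

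$$
\bar\partial\big[g(a_j^\top Y)\big]=(\partial g)(a_j^\top Y)\;a_j^\top\bar\partial Y+(\bar\partial g)(a_j^\top Y)\;\overline{a_j^\top\partial Y}.
$$

The last term vanishes when $|a_j^\top Y|<\rho$. By Cauchy–Schwarz, (12) and $\sum_jh_j|a_j|^2\le d$,

$$
\beta^2:=\sum_jh_j\,\mathbb E\big[\mathbf 1_{|a_j^\top Y|\ge\rho}\,|a_j^\top\partial Y|^2\big]\le Cd^2e^{-c/(\eta|t|^2)} .
$$

Applying $\bar\partial$ to (10) and using (5) gives $\|\bar\partial Y\|_2\le\frac12\|\bar\partial Y\|_2+\frac12\beta$. Thus $\|\bar\partial Y\|_2\le\beta$. The same chain rule now yields

$$
|\bar\partial Q(t)|\le C\|Y\|_2\big(\|\bar\partial Y\|_2+\beta\big)\le Cd^{3/2}|t|\,e^{-c/(\eta|t|^2)}.\tag{13}
$$

**Step 5: Taylor's formula.** Let $k=2L+2$ and $t\in[0,1]$. Apply the Cauchy–Pompeiu formula on a large disc $D$, and expand $1/(z-t)$ to order $k$. This gives

$$
Q(t)=T(t)+t^k\left[\frac1{2\pi i}\oint_{\partial D}\frac{Q(z)\,dz}{z^k(z-t)}-\frac1\pi\int_D\frac{\bar\partial Q(z)}{z^k(z-t)}\,d^2z\right],
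$$

where $T$ is a polynomial of degree less than $k$. By (13), all integrals converge and the bracket is bounded in $t$. So $T$ is the Taylor polynomial of $t^3G'(t)$, whatever the disc.

As the radius grows, the contour term tends to zero. Split the area integral into the region $|z-t|\le1$ and its complement, where $|z-t|\ge|z|/2$. It is at most $Cd^{3/2}$ times

$$
\sup_{r>0}r^{-2L-1}e^{-c/(\eta r^2)}+\int_0^\infty r^{-2L-1}e^{-c/(\eta r^2)}\,dr\le(C\eta L)^L .
$$

Divide by $t^3$, integrate over $[0,1]$ and use Lemma 2. ∎

**Proposition 1.** *There is $C_0=C_0(A)\ge1$ such that, if $\eta=\eta(x,S)\le1$ and $L\ge1$, then*

$$
|\Gamma_S(x)-\tilde\Gamma_S(x)|+|\tilde\Gamma_S(x)-\Gamma_S^L(x)|\le n^6(C_0\eta L)^L .
$$

*Proof.* It remains to remove the cut-off. The minimizer $\tilde\mu$ for $\tilde\Gamma_S(x)$ is the law of $z=M^{-1/2}Y(1)$. In particular $\|z\|_4\le3n$.

Let $\Delta(z)=(\phi-\tilde\phi)(x+z)$. Then $|\Delta|\le n|z|^2$ and $|\nabla\Delta|\le2n|z|$. Both vanish when $\max_j|w_j^\top z|<\rho$. By (12) and Cauchy–Schwarz,

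$$
\mathbb E_{\tilde\mu}|\Delta|+\tfrac n2\,\mathbb E_{\tilde\mu}|\nabla\Delta|^2\le Cn^6e^{-c/\eta}.\tag{14}
$$

Let $\mu\propto e^{-\Delta}\tilde\mu$. This density belongs to the exponential family in (4), and it is $n^{-1}$-strongly log-concave. The two sides of (4) give

$$
\Gamma_S(x)\le\mathcal F_S(x,\tilde\mu)\le\Gamma_S(x)+\operatorname{KL}(\tilde\mu\,\|\,\mu).
$$

Here $\operatorname{KL}(\tilde\mu\|\mu)\le\frac n2\mathbb E_{\tilde\mu}|\nabla\Delta|^2$ and $\mathcal F_S(x,\tilde\mu)=\tilde\Gamma_S(x)+\mathbb E_{\tilde\mu}\Delta$. So (14) bounds $|\Gamma_S(x)-\tilde\Gamma_S(x)|$. Conclude with $e^{-c/\eta}\le(\eta L/c)^L$ and Lemma 3. ∎

For $L=O(\log n/\log\log n)$, formula (8) involves only polynomially many graphs. The difficulty is to evaluate each of them. Some are expanders, for which exact tensor contraction costs $n^{\Theta(L)}$.

## 3. Sequential evaluation of the corrections

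This section works in the general setting of Definition 1. We write a graph sum as a product of contractions on tensor spaces, as Mingo and Speicher [18] do to bound its size. The intermediate tensors are too large to store. We show that they can be kept as short averages of tensors of one common tree shape.

### 3.1 A product of contractions

First let $\mathcal B$ be a connected loopless multigraph with at least two vertices, no bridge and no cut vertex. Fix a root $s$ and an index $i$. Let $\Phi_{\mathcal B}(i)$ be the sum (6) restricted to $j_s=i$, with the factor $p_ic_i^s$ omitted.

Choose an edge $e^*=\{s,s'\}$. The vertices admit an *st-numbering*, computable in linear time [19]. This is an order from $s$ to $s'$ in which every other vertex has an earlier and a later neighbor. Orient all edges forward, except that $e^*$ leaves $s'$. Every vertex then has an entering edge and a leaving edge.

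Attach a copy of $\mathbb R^d$ to each edge. Start from the tensor $\bigotimes u_i$ over the edges that leave $s$. Process each later vertex $v$, in order, by the following maps, where $(e_j)$ is the standard basis of $\mathbb R^J$.

- **Open**, on one entering edge: $\ y\mapsto Oy=\sum_j\sqrt{p_j}\,(u_j^\top y)\,e_j$.
- **Absorb**, on each other entering edge in turn: $\ e_j\otimes y\mapsto(u_j^\top y)\,e_j$.
- **Close**, creating the $k\ge1$ leaving edges: $\ e_j\mapsto c_j^v\sqrt{p_j}\,u_j^{\otimes k}$.

Each map acts as the identity on the other factors, and each has norm at most one. Indeed, $O^\top O\preceq I$, and Absorb is the adjoint of an isometry. Close is the contraction $e_j\mapsto c_j^ve_j\otimes u_j^{\otimes(k-1)}$ followed by $O^\top\otimes I$.

At the end, a single vector $\Psi\in\mathbb R^d$ remains, on $e^*$. Expanding the maps shows that $\Phi_{\mathcal B}(i)=u_i^\top\Psi$. In particular,

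$$
|\Phi_{\mathcal B}(i)|\le1.\tag{15}
$$

### 3.2 Tree vectors

Consider a rooted tree whose leaves are the current tensor factors. The leaf of the factor $\mathbb R^J$, when there is one, is called *special*. Give a weight vector $c\in[-1,1]^J$ to the root, to each inner node and to the special leaf. The associated *tree vector* is built from the root downwards.

- The root, with $k$ children, emits $c_iu_i^{\otimes k}$.
- An inner node, with $k\ge1$ children, applies $y\mapsto\sum_jc_jp_j(u_j^\top y)u_j^{\otimes k}$.
- The special leaf applies $\operatorname{Diag}(c)O$. Other leaves apply the identity.

These maps are contractions, so a tree vector has norm at most one.

**Lemma 4.**

1. *The inner product of two tree vectors on the same tree is computable at a cost polynomial in $d$, $J$ and the size of the tree.*
2. *Open and Close map a tree vector to a tree vector.*
3. *Absorb maps a tree vector to $8$ times a convex combination of tree vectors, up to an error of norm at most $\varepsilon$. The combination is computable at a cost polynomial in $d$, $J$, $\log(1/\varepsilon)$ and the size of the tree.*

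*In items 2 and 3, the new tree does not depend on the weights.*

*Proof.* For item 1, let $\Theta_z,\Theta'_z$ be the linear maps defined by the subtree at a non-root node $z$, for the two systems of weights. Consider the $d\times d$ matrix $K_z=\Theta_z^\top\Theta'_z$. It equals $I$ at an ordinary leaf, and $O^\top\operatorname{Diag}(c)\operatorname{Diag}(c')O$ at the special leaf. At an inner node,

$$
K_z=\sum_{j,k}c_jc'_kp_jp_k\Big(\prod_{y\text{ child of }z}u_j^\top K_yu_k\Big)u_ju_k^\top .
$$

The inner product is $c_ic'_i\prod_yu_i^\top K_yu_i$, where $y$ runs over the children of the root.

For item 2, Open makes a leaf special, and Close turns the special leaf into an inner node.

For item 3, let $e$ be the absorbed leaf. Let $z$ be its nearest ancestor with at least two children. It exists, since the special leaf differs from $e$. The nodes strictly between $z$ and $e$ have one child each, so they compose to a matrix $T$ with $\|T\|\le1$.

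Let $k$ be the summation index at $z$, with $k=i$ if $z$ is the root. Let $j$ be the index at the special leaf. Absorb deletes the branch from $z$ to $e$, and multiplies each term by $u_j^\top Tu_k$. Lemma 7 in the Appendix gives

$$
\Big|u_j^\top Tu_k-8\sum_\nu\lambda_\nu\sigma_\nu(j)\sigma'_\nu(k)\Big|\le\varepsilon/J^2,
$$

where $\lambda$ is a probability vector and $\sigma_\nu,\sigma'_\nu\in[-1,1]^J$. The factor $\sigma_\nu(j)\sigma'_\nu(k)$ merely changes the weights at the special leaf and at $z$. Since $z$ still has a child, the result is a tree vector on the pruned tree. Writing the error matrix entry by entry expresses the error through $J^2$ such tree vectors, each with a coefficient of size at most $\varepsilon/J^2$. ∎

### 3.3 Recursive compression

**Algorithm 1** (input: $\mathcal B$, $s$, $i$ and an integer $N$).

1. Start with $N$ copies of the initial tensor, which is a tree vector.
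2. Apply the maps of Section 3.1 in order. After $a$ Absorb steps, store the state as $8^a$ times an average of $N$ tree vectors on a common tree.
3. At each Absorb step, expand by Lemma 4 with $\varepsilon=N^{-1/2}$. Then compress back to $N$ tree vectors by Lemma 8 in the Appendix.
4. Return the inner product of the final state with $u_i$, clipped to $[-1,1]$.

**Theorem 1.** *Let $\mathcal G=(V,E)$ be connected and bridgeless, with data as in Definition 1. For $\varepsilon\in(0,1)$, the value $\operatorname{val}(\mathcal G)$ can be computed deterministically, with error at most $\varepsilon$, in $(2^{|E|}dJ/\varepsilon)^{O(1)}$ operations. The implied constant is absolute.*

*Proof.* In Algorithm 1, compression uses only inner products, which Lemma 4 provides. The $a$-th Absorb step creates an error of norm at most $(8^{a-1}+2\cdot8^a)/\sqrt N$. The exact maps that follow are contractions. Hence $\Phi_{\mathcal B}(i)$ is obtained within $4\cdot8^{|E|}/\sqrt N$, at a cost polynomial in $N,d,J,|E|$.

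For a general $\mathcal G$, delete the loops, each of which contributes the factor one. Root the graph at a vertex $o$, and decompose it into its blocks, that is, its maximal connected subgraphs without a cut vertex. No block is a single edge, because $\mathcal G$ has no bridge.

Process the blocks from the farthest one towards $o$. Root each block at its vertex $s$ nearest to $o$. Compute $\Phi_{\mathcal B}(i)$ for every $i$, multiply $c_i^s$ by this number, and remove the other vertices of the block. By (15), the weights stay in $[-1,1]$. At the end, $\operatorname{val}(\mathcal G)=\sum_ip_ic_i^o$, and $\sum_ip_i\le d$.

By (15) and multilinearity, changing one weight vector by $\varepsilon'$ in sup norm changes $\Phi_{\mathcal B}$ by at most $\varepsilon'$. So the errors of different blocks add. The total error is at most $4d|E|8^{|E|}/\sqrt N$, and we choose $N$ accordingly. ∎

## 4. Convergence Analysis

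Fix $R\in[2,n]$, and set

$$
\delta=n^{-30},\qquad L=\Big\lceil\frac{37\log n}{\log R}\Big\rceil,\qquad\eta_*=\frac1{220\,C_0R\log n}.
$$

Then $L\le55\log n$ and $4C_0\eta_*L\le1/R$. Whenever $\eta(x,S)\le4\eta_*$, the bound in Proposition 1 is therefore at most $\delta/2$.

Formula (8) has $L^{O(L)}$ graphs, each with at most $3L$ edges and a coefficient of size at most $A^{2L}$. By Theorem 1, at every such pair $(x,S)$ we can compute $\hat\Gamma_S(x)$ with

$$
|\hat\Gamma_S(x)-\Gamma_S(x)|\le\delta\quad\text{in}\quad n^{C(1+\log\log n/\log R)}\ \text{operations}.\tag{16}
$$

It remains to minimize $\Gamma_0$. A condition on the posterior variances controls $\eta(x,0)$ only near $\bar x$. Elsewhere we choose $S$ so that (16) applies, while $-\nabla\Gamma_S$ still points towards $\bar x$.

### 4.1 Preliminary lemmas

The first lemma uses the coordinate ascent familiar from D-optimal design [20].

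**Lemma 5.** *For any $x$, one can compute in $n^{O(1)}$ operations a matrix $S(x)=\sum_j\lambda_jw_jw_j^\top$, with $\lambda_j\ge0$, such that:*

- *$\eta_j(x,S(x))\le2\eta_*$ for every $j$;*
- *$\eta_j(x,S(x))\ge\eta_*/2$ whenever $\lambda_j>0$;*
- *$S(x)=0$ if $\eta(x,0)\le2\eta_*$.*

*Proof.* Start from $\lambda=0$. While some $j$ violates one of the first two conditions, set

$$
\lambda_j\leftarrow\max\{0,\ \lambda_j+1/\eta_*-1/\eta_j\}.
$$

This maximizes $\log\det(H(x)+S)-\eta_*\sum_j\lambda_j$ along coordinate $j$. An unclipped step gains $\log r-1+1/r\ge0.19$, where $r=\eta_j/\eta_*\notin[1/2,2]$. A clipped step sets a positive coordinate to zero, so there are no more clipped steps than unclipped ones.

Since $\eta(x,0)\le n^3$, the total gain is at most

$$
\max_{s\ge0}\big[d\log(1+n^3s/d)-\eta_*s\big]\le d\log(n^3/\eta_*).
$$

This bounds the number of steps. ∎

**Lemma 6.** *There is $c_0=c_0(A)>0$ with the following property. Suppose that*

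$$
v:=\max_jw_j^\top\Sigma w_j\le\frac{c_0}{R\log n}.\tag{17}
$$

*Let $x\in\mathbb R^d$ and $S=S(x)$. Then $\Gamma_S(x)\ge\Gamma_S(\bar x)-\delta$. If moreover $|x-\bar x|\le n^{-4}$, then $S=0$.*

*Proof.* Choose $c_0$ so that $v\le\eta_*/5$. Let $\tilde\mu$ be the minimizer for $\tilde\Gamma_S(x)$. By (3) and (9), its covariance is at least $\frac45(H(x)+S)^{-1}$. Using $\tilde\mu$ as a competitor for $S/2$ gives

$$
\tilde\Gamma_S(x)-\tilde\Gamma_{S/2}(x)\ge\frac15\sum_j\lambda_j\eta_j(x,S)\ge\frac{\eta_*}{10}\sum_j\lambda_j\ge\frac12\operatorname{tr}(S\Sigma).
$$

Since $\eta(x,S/2)\le4\eta_*$, Proposition 1 removes each tilde at a cost of $\delta/2$. Item 2 of Lemma 1 then gives

$$
\Gamma_S(x)\ge-\log Z+\tfrac12\operatorname{tr}(S\Sigma)-\delta\ge\Gamma_S(\bar x)-\delta .
$$

Now let $X\sim\pi$. For $c_0$ small, the log-concave tail bound gives $\mathbb Ee^{A|w_j^\top(X-\bar x)|}\le2$. If $|x-\bar x|\le n^{-4}$, then (2) yields $\mathbb EH(X)\preceq2H(\bar x)\preceq4H(x)$. By (3), $H(x)^{-1}\preceq4\Sigma$. So $\eta(x,0)\le4v\le2\eta_*$, and $S=0$. ∎

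### 4.2 Main theorem

**Algorithm 2.** Set $x=0$, and repeat the following at most $n^{35}+1$ times.

1. Compute $S=S(x)$.
2. Compute $\hat g_i=n^{15}\big(\hat\Gamma_S(x+n^{-15}e_i)-\hat\Gamma_S(x)\big)$ for $i=1,\dots,d$.
3. If $S=0$ and $|\hat g|\le2n^{-3}$, stop. Return $x$ and
$$\underline Z=\exp\big(-\hat\Gamma_0(x)-\delta\big),\qquad\overline Z=\exp\big(-\hat\Gamma_0(x)+\delta+5n^{-5}\big).$$
4. Otherwise, set $x\leftarrow x-n^{-19}\hat g$.

If the loop ends without stopping, return no bounds.

**Theorem 2.** *Under Assumptions 1 and 2, and for $R\in[2,n]$, Algorithm 2 uses at most $n^{C(1+\log\log n/\log R)}$ operations.*

1. *Whenever it returns bounds,*
$$\underline Z\le Z\le\overline Z\le(1+1/n)\,\underline Z\qquad\text{and}\qquad|x-\bar x|\le1/n .$$
2. *It returns bounds whenever (17) holds.*

*In particular, for $\alpha\in(0,1]$, these bounds are obtained in $n^{O(1/\alpha)}$ operations if every $w_j^\top\Sigma w_j$ is at most $c_0/(2\log^{1+\alpha}n)$.*

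*Proof.* By Lemma 5 and (2), we have $\eta(\cdot,S)\le4\eta_*$ at every point used in step 2. So (16) applies, and it gives the cost. With $g=\nabla\Gamma_S(x)$, Lemma 1 yields

$$
|\hat g-g|\le\sqrt d\,\big(\tfrac12n^{-14}+2n^{-15}\big)\le n^{-13}.
$$

**Validity.** When the algorithm stops, $|\nabla\Gamma_0(x)|\le3n^{-3}$. The function $\Gamma_0$ is $n^{-1}$-strongly convex, with minimum $-\log Z$ at $\bar x$. Hence

$$
|x-\bar x|\le3n^{-2},\qquad0\le\Gamma_0(x)+\log Z\le\tfrac92n^{-5}.
$$

Item 1 follows.

**Termination.** Assume (17), and let $r=|x-\bar x|$. Initially $r\le2n^3$. Suppose that $n^{-4}<r\le2n^3$. By Lemma 6 and the strong convexity of $\Gamma_S$,

$$
\hat g^\top(x-\bar x)\ge\frac{r^2}{2n}-\delta-2n^{-10}\ge\frac14n^{-9}.
$$

Item 1 of Lemma 1, applied to both $S$ and $0$, gives $|\nabla\Gamma_S(\bar x)|\le2n^2$. So $|\hat g|\le3n^4$, and step 4 decreases $r^2$ by at least

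$$
\tfrac12n^{-28}-9n^{-30}\ge\tfrac14n^{-28}.
$$

Unless it stops earlier, the algorithm thus reaches $r\le n^{-4}$ within $16n^{34}\le n^{35}$ steps. At that point, $S=0$ by Lemma 6, and $|\hat g|\le nr+n^{-13}\le2n^{-3}$. So it stops. ∎

### 4.3 Bounds on moments

**Corollary 1.** *Let $f$ be a monomial of degree $k$. Suppose that Assumptions 1 and 2 hold, and that (17) holds with a smaller constant depending on $A$ and $k$. Then one can compute bounds*

$$
\underline{\mathcal I}\le\mathcal I\le\overline{\mathcal I},\qquad\overline{\mathcal I}-\underline{\mathcal I}\le Z/n,
$$

*at the cost given in Theorem 2, with $C$ depending on $A$ and $k$. Their validity does not depend on (17).*

*Proof.* Write $f(x)=\prod_{m\le k}x_{i_m}$, and set $f_s(x)=\prod_{m\le k}(e^{sx_{i_m}}-1)/s$. Then $|f_s-f|\le ks|x|^{k+1}e^{ks|x|}$. Using $|\bar x|\le2n^3$ and Gaussian concentration, the choice $s=c_kn^{-3k-5}$ with $c_k$ small gives $\mathbb E_\pi|f_s-f|\le n^{-2}$.

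The integral of $f_se^{-\phi}$ is $s^{-k}$ times a signed sum of $2^k$ normalizing constants. These belong to the potentials $\phi(x)-\theta^\top x$ with $|\theta|\le ks$, which have the form (1). Each constant is at most $2Z$, and each tilted law satisfies $\|d\pi_\theta/d\pi\|_{L^2(\pi)}\le2$. By Cauchy–Schwarz and the log-concave tail bound, the predictor variances under $\pi_\theta$ are at most $Cv$. Apply Theorem 2 to each of these potentials, with $n$ replaced by a large enough power $n^{C_k}$. ∎

## 5. Applications

### 5.1 Bayesian logistic regression

Let $\ell_j(y)=\log(1+e^y)$, with the labels absorbed in the $w_j$, and take the prior $\mathcal N(0,s^2I)$. The variance condition follows from a quantitative overlap of the two classes.

**Proposition 2.** *Suppose that $J\ge4d$ and $\sum_jw_jw_j^\top\preceq BJ\,I$. Suppose also that, for every unit vector $e$, at least $\omega J$ indices satisfy $w_j^\top e\ge\omega$. Then $\Sigma\preceq C(B,\omega)J^{-1}I$.*

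*Proof.* We have $\phi(x)\ge\omega^2J|x|$ and $\min\phi\le\phi(0)\le J$. With $r_0=2/\omega^2$, it follows that $\phi(x)-\min\phi\ge J|x|/r_0$ for $|x|\ge r_0$. By convexity and a dilation about the mode, $\mathbb E_\pi e^{(\phi-\min\phi)/2}\le2^d$. Therefore

$$
\mathbb E_\pi\big[|x|^2\mathbf 1_{|x|>r_0}\big]\le2^d\sup_{r\ge r_0}r^2e^{-Jr/(2r_0)}\le r_0^2e^{-J/4}.
$$

For $|x|\le r_0$, at most $\omega J/2$ indices have $|w_j^\top x|>T$, where $T=r_0\sqrt{2B/\omega}$. Hence $H(x)\succeq\frac12\omega^3\ell''(T)J\,I$ on this ball.

Let $x_0$ be the mean of $\pi$ restricted to the ball. For a unit vector $e$, the Brascamp–Lieb inequality on the ball gives

$$
e^\top\Sigma e\le\mathbb E_\pi\big(e^\top(x-x_0)\big)^2\le\frac2{\omega^3\ell''(T)J}+4r_0^2e^{-J/4}.\qquad∎
$$

Consider independent standard Gaussian covariates, with labels drawn from a logistic model whose true parameter has bounded norm. For $J\ge Cd$, the hypotheses hold with probability tending to one as $J\to\infty$. This follows from the usual norm bound for Gaussian matrices and the Vapnik–Chervonenkis inequality for half-spaces. With the same probability guarantee, $\max_j|w_j|^2\le C(d+\log J)$.

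Theorem 2 and Corollary 1 then give accuracy $\varepsilon$ in polynomial time as soon as

$$
J\ge C(d+\log J)\log^{1+\alpha}n,\qquad n=\big\lceil C\max\{J,s^2,s^{-2},1/\varepsilon\}\big\rceil .
$$

The constants here also depend on the bound for the true parameter and on the degree of $f$.

### 5.2 Importance sampler variance

Consider the unbiased importance sampling estimator of $\mathbb E_\pi f$, with $N$ draws from a Gaussian proposal $q$. Its variance is

$$
\frac{\mathcal J-\mathcal I^2}{NZ^2},\qquad\mathcal J=\int\frac{f^2e^{-2\phi}}q .
$$

If the precision matrix of $q$ is at most $2P$, the potential $2\phi+\log q$ has the form (1), up to an additive constant, with losses $2\ell_j$. Suppose that this potential and $\phi$ both satisfy the hypotheses of Corollary 1. We then obtain guaranteed bounds on $Z$, $\mathcal I$ and $\mathcal J$, and hence on the variance studied in [1].

**Remark (dense Ising models).** Theorem 1 also applies outside regression. Let $Z(z)=\mathbb E\exp(z\,\sigma^\top K\sigma)$, where $\sigma$ is uniform on $\{\pm1\}^d$ and $K$ is symmetric, with zero diagonal and $\|K\|\le B$. Suppose that $Z$ has no zero in $|z|<1+\alpha$, with $B$ and $\alpha$ fixed.

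By the Borel–Carathéodory inequality, the cumulants of $\sigma^\top K\sigma$ of order $k=O(\log(d/\varepsilon))$ determine $\log Z(1)$ within $\varepsilon$. The matrix $I+K/B$ is the Gram matrix of unit vectors that satisfy Definition 1 with $p_j=1/2$. The $k$-th cumulant expands into $k^{O(k)}$ connected graph sums with $k$ edges and coefficients of size $k^{O(k)}$. Odd cumulants of a sign vanish, so all degrees are even and there are no bridges.

Thus $Z(1)$ is computable within relative error $\varepsilon$ in $(d/\varepsilon)^{O(\log\log(d/\varepsilon))}$ operations. Direct evaluation of the same cumulants costs $d^{O(\log(d/\varepsilon))}$.

## 6. Conclusion

We showed that guaranteed bounds on posterior integrals can be computed in polynomial time for dense generalized linear models satisfying Assumptions 1 and 2, when the predictor variances are at most $c/\log^{1+\alpha}n$. The exponents were not optimized, and we make no claim of practical speed. The result does not cover predictor variances of constant order, as arise when $J$ is proportional to $d$. There the remainder bound of Proposition 1 cannot be made smaller than $e^{-C/\eta}$, and a different expansion would be needed.

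## Appendix. Two technical lemmas

The first lemma is a constructive form of Grothendieck's inequality. The use of truncation with four-wise independent signs comes from [21].

**Lemma 7.** *Let $x_1,\dots,x_J,y_1,\dots,y_J\in\mathbb R^d$ have norm at most one, and let $\varepsilon\in(0,1)$. At a cost polynomial in $d$, $J$ and $\log(1/\varepsilon)$, one can compute a probability vector $\lambda$ and vectors $\sigma_\nu,\sigma_\nu'\in[-1,1]^J$ such that*

$$
\Big|x_j^\top y_k-8\sum_\nu\lambda_\nu\sigma_\nu(j)\sigma'_\nu(k)\Big|\le\varepsilon\qquad\text{for all }j,k .
$$

*Proof.* Express the vectors in an orthonormal basis of their span, which has dimension at most $2J$. Let $g$ be a vector of four-wise independent signs, on an explicit sample space of size polynomial in $J$. Set $X_j=g^\top x_j$ and $Y_k=g^\top y_k$, and let $[\,\cdot\,]$ denote clipping to $[-2,2]$.

Since $(|u|-2)_+\le u^2/8$ and $\mathbb EX_j^4\le3$, we have $\|X_j-[X_j]\|_2\le1/4$. The same holds for $Y_k$. So the vectors

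$$
x_j'=\tfrac1{\sqrt2}\big(4(X_j-[X_j]),\,[X_j]\big),\qquad y_k'=\tfrac1{\sqrt2}\big(Y_k,\,4(Y_k-[Y_k])\big)
$$

have norm at most one in $L^2\oplus L^2$. They satisfy

$$
x_j^\top y_k=4\,\mathbb E\Big[\frac{[X_j]}2\cdot\frac{[Y_k]}2\Big]+\frac12\langle x_j',y_k'\rangle .
$$

Repeat the construction on $(x',y')$, for $\lceil\log_2(1/\varepsilon)\rceil$ rounds in all. The coefficients sum to less than $8$, and the remaining mass is assigned to a zero vector. ∎

The second lemma is the greedy form of Maurey's approximation argument [22].

**Lemma 8.** *Let $\bar\tau$ be a given convex combination of finitely many vectors of norm at most one. Using only their inner products, one can select $N$ of them, with repetitions, whose average is within $2/\sqrt N$ of $\bar\tau$. The cost is polynomial in $N$ and in the number of vectors.*

*Proof.* Start with $r=0$. At each step, some vector $\tau$ satisfies $\langle r,\tau-\bar\tau\rangle\le0$, because the weighted average of these numbers is zero. Select it, and replace $r$ by $r+\tau-\bar\tau$. Each step increases $\|r\|^2$ by at most $4$. ∎
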